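# The computational cost of hidden parameters: entropy lower bounds for probabilistic surrogates of lognormal diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** When some parameters of a PDE go unrecorded, a surrogate has to learn the conditional law of the solution. We study the computational cost of this task for the one-dimensional lognormal diffusion equation. The data are nodal values, and the error is the average Wasserstein distance in the energy norm. The modes of the coefficient are unknown and may oscillate below the mesh scale. Their amplitudes are bounded by a summable sequence $b_j$ that decays at most geometrically.

Polynomial time suffices if all parameters are recorded, and polynomially many snapshots suffice if they are not. Nevertheless, we prove that statistical query learners need a budget exponential in the entropy of the parameter box. For $b_j\propto e^{-j^\gamma}$ with $0<\gamma\le1$, on sufficiently fine dyadic meshes of polylogarithmic size, the optimal worst-case error with budget $T$ is $\exp(-\Theta((\log T)^{\gamma/(1+\gamma)}))$. Storing $T$ snapshots and resampling them already attains this rate. For $b_j\propto j^{-r}$, the error is at least $(\log T)^{-r-1-o(1)}$, while resampling gives $O((\log T)^{-r+1/2})$. If learning with errors is subexponentially hard and sufficiently many parameters are recorded, lower bounds of the same type hold for all algorithms, and also for forward uncertainty quantification.

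## 1 Introduction

Solutions of elliptic PDEs typically depend holomorphically on the parameters in their coefficients. This gives polynomial approximations with algebraic rates even for infinitely many parameters, in both affine and lognormal models [2, 3]. For holomorphic maps of bounded parameters, such approximations can be computed efficiently from snapshots [4], and the minimax rates under observation noise are known [5]. These results assume that each snapshot comes with the parameter values that produced it.

Experimental data rarely meet this assumption. Violante, Franco and Manzoni [1] therefore consider systems with recorded parameters $\boldsymbol\mu$ and hidden ones, which may describe heterogeneities finer than the resolution of the data. Their POD-CNF method compresses the snapshots by proper orthogonal decomposition (POD) and fits a conditional normalizing flow to the reduced coefficients. They bound the error by a POD tail plus a latent error, and show that some flow makes the latter arbitrarily small. This leaves open whether an accurate surrogate can be *found* at reasonable cost. In particular, do holomorphy and fast POD decay still remove the curse of dimensionality?

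Statistical rates for generative models [6, 7] do not settle this question, because they do not charge for computation. Computational obstructions to learning a distribution go back to [8]. They are known for Gaussian mixtures [9], ReLU generators [10] and Ising models [11], while certain smoothed polynomial generators can be learned efficiently [12]. Closest to our argument are the results on continuous learning with errors and periodic neurons [13–15]. Their hard targets oscillate rapidly in a secret direction. By contrast, the solution maps considered here are uniformly well approximated by polynomials from a known space of moderate dimension.

The obstruction we find also differs from the Kolmogorov barrier and from the data complexity barrier for Lipschitz operators [16]. In our examples a small linear space contains every snapshot, and polynomially many snapshots determine the law to the required accuracy.

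### 1.1 Our contribution

We work with the lognormal diffusion equation in one space dimension, with unknown bounded modes whose envelope decays at most geometrically. Let $H(\eta)$ be the logarithm of the number of points of an $\eta$-grid in the box of mode amplitudes. Resampling from $e^{CH(\eta)}$ stored snapshots resolves the law at scale $\eta$. We prove that an exponential cost in $H(\eta)$ is necessary, up to an explicit loss in accuracy.

- Theorem 1 proves this unconditionally for statistical query learners, with any number of recorded parameters and any form of surrogate. For geometric and stretched exponential decay, Corollary 1 gives matching upper and lower rates on meshes of polylogarithmic size.
- Theorem 2 shows that, when the leading parameters are recorded, any accurate learner solves learning with errors in dimension of order $H/\log H$.

The construction uses only $O(\log(1/\eta))$ Gaussian variables that must remain hidden. They mask a slowly varying phase and then double it repeatedly, so that the data reveal only a rapidly varying phase. We show that subgrid averaging in a linear PDE can carry out these operations. The use of telescoping random masks comes from randomized encodings [17, 18]. The query argument follows [19, 20], and one step of the reduction adapts the modulus–dimension tradeoff of [21].

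Section 2 sets up the problem. Section 3 gives the construction and the results, and Section 4 treats forward uncertainty quantification. Section 5 concludes. Proofs are in the appendices.

## 2 Problem formulation

Fix a nonincreasing sequence $(b_j)$ such that, for some $c_0>0$,

$$\sum_{j\ge1}b_j\le\tfrac12,\qquad b_j\ge e^{-c_0j}.\tag{1}$$

An *instance* is a family $\varphi_j,\psi_j\in L^\infty(0,1)$ with $\|\varphi_j\|_\infty,\|\psi_j\|_\infty\le b_j$. It defines the stochastic PDE

$$-(au')'=0,\quad u(0)=0,\quad (au')(1)=1,\qquad a=\exp\Big(-\sum_{j\ge1}(y_j\varphi_j+\theta_j\psi_j)\Big),\tag{2}$$

where all $y_j,\theta_j$ are independent standard Gaussians. The recorded parameters are $\boldsymbol\mu=(y_1,\dots,y_p)$, with $0\le p<\infty$. All other variables are hidden. The learner knows the form of (2) and the sequence $(b_j)$, but not the instance.

A snapshot $\mathbf u\in\mathbb R^{N_h}$ lists the values of $u$ at the points $i/N_h$, $1\le i\le N_h$. We identify a nodal vector with its piecewise linear interpolant vanishing at $0$, and write $\|\mathbf v\|$ for the $L^2$ norm of its derivative. Since $u'=1/a$, **the slope of $\mathbf u$ on an element is the average of $1/a$ over that element.**

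For $\eta>0$, define

$$H=\sum_j\log\big(1+2\lfloor b_j/\eta\rfloor\big),\qquad D=\Big(\sum_j\min(b_j,\eta)^2\Big)^{1/2},$$

$$J=\#\{j:b_j\ge\eta\},\qquad m=\lceil15\log(1/\eta)\rceil .$$

Throughout, $\eta$ is sufficiently small in terms of $(b_j)$. The constants $c,C>0$ depend only on $(b_j)$ and may change from line to line. Except in Corollary 1, $o(1)$ refers to $\eta\to0$ and is uniform in all other quantities. From (1),

$$J\le H\le1/\eta,\qquad H\ge c\log^2(1/\eta),\qquad D\ge\eta\ge e^{-H}.\tag{3}$$

### 2.1 Probabilistic surrogates and their cost

As in [1], a surrogate is a map $\Phi(\boldsymbol\mu,\mathbf z)$ with an independent random input $\mathbf z$. Its error is the average Wasserstein distance

$$\mathrm{AWD}(\Phi)=\mathbb E_{\boldsymbol\mu}\,\mathcal W_1\big(\mathbf u_{\boldsymbol\mu},\Phi(\boldsymbol\mu,\mathbf z)\big),$$

where $\mathbf u_{\boldsymbol\mu}$ has the law of $\mathbf u$ given $\boldsymbol\mu$. We measure cost in two ways.

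A *query learner with budget $T$* [19] adaptively chooses at most $T$ measurable functions $f(\boldsymbol\mu,\mathbf u)\in[-1,1]$. For each it receives a number within $1/T$ of $\mathbb Ef$. It may use randomness and unlimited computation, and may return any surrogate. Covariance estimation, gradient descent and model selection fit this model when the per-sample terms are clipped and errors of size $1/T$ in their averages must be tolerated.

A *circuit learner of size $T$* is a randomized Boolean circuit that reads independent pairs $(\boldsymbol\mu_i,\mathbf u_i)$ and outputs a randomized circuit $\Phi$. Both circuits have size at most $T$, inputs and outputs included. Real inputs are supplied in a fixed-point format of the learner's choice, with clipping and unbiased stochastic rounding. This covers finite-precision implementations of POD-CNF with any optimizer.

For circuit learners we use the following form of learning with errors [22]. Draw $\boldsymbol\sigma\in\{\pm1\}^n$ uniformly. The task is to distinguish independent samples

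$$(\mathbf w,\ \langle\mathbf w,\boldsymbol\sigma\rangle+e\bmod 1),\qquad \mathbf w\sim\mathcal U([0,1)^n),\quad e\sim\mathcal N(0,n^{-4}),\tag{4}$$

from uniform ones. Let $\mathsf{LWE}(n)$ be the least size of a randomized circuit that does so with advantage $1/2$, reading as many samples and digits as its size permits.

**Remark 1.** Polynomial-time reductions relate (4) to standard learning with errors in dimension of order $n/\log n$ [15, 21, 23]. The fastest attacks we know of take time $\exp(n^{1-o(1)})$ [24]. Our proofs use neither fact.

## 3 Learning with hidden parameters

### 3.1 Upper bounds

The first proposition collects standard arguments, with no attempt to optimize exponents. Part (ii) uses minimum distance estimation as in [25, 6].

**Proposition 1.** *Let $0<\varepsilon<1/2$. Uniformly over instances, one can achieve $\mathbb E\,\mathrm{AWD}\le C\varepsilon$:*

1. *with $\lceil\varepsilon^{-6}\rceil$ snapshots and $(N_h/\varepsilon)^C$ arithmetic operations, if all $y_j$ and $\theta_j$ are revealed during training;*
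2. *with $\lceil N_h\varepsilon^{-6}\log(1/\varepsilon)\rceil$ pairs $(\boldsymbol\mu_i,\mathbf u_i)$ and unlimited computation.*

Next we consider memorization. The *label* of $\boldsymbol\mu$ is the list of integers nearest to $b_jy_j/\eta$, for $j\le\min(p,J)$. Given $\boldsymbol\mu$, the *resampling surrogate* returns a uniformly chosen training snapshot with the same label. It returns zero if there is none.

**Proposition 2.** *Uniformly over instances, $p$ and $N_h$:*

1. *resampling from at least $e^{CH}$ snapshots gives $\mathbb E\,\mathrm{AWD}\le CD$;*
2. *a query learner with budget $(N_he^H)^C$ achieves $\mathbb E\,\mathrm{AWD}\le C(N_hD)^{1/3}$.*

*Proofs.* See Appendix B.

### 3.2 Lower bounds

**Masked phase doubling: idea and motivation.** Fix $K\in[1/\eta,\,2H^3/\eta]$. A *key* is a vector $s\in\mathbb Z^J$ with $|s_j|\le Kb_j$. Write $y=(y_1,\dots,y_{\max(p,J)})$ and $\langle s,y\rangle=\sum_{j\le J}s_jy_j$. Set

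$$L=\lceil\log_2(8\pi KH)\rceil,\qquad\delta=b_m.$$

By (1) and (3), we have $2L+8\le m$ and $e^{-H}\le\delta$.

Group $\theta_1,\dots,\theta_{2L+8}$ into complex Gaussians $Z_0,\dots,Z_L,\xi$ and four real Gaussians $\xi_\zeta$, indexed by $\zeta\in\{1,i,-1,-i\}$. Put $Z_{L+1}=Z_L+\xi$, and write $Z_\ell=R_\ell U_\ell$ with $R_\ell=|Z_\ell|$. Define

$$Y_0=e^{2\pi i2^{-L}\langle s,y\rangle}\,\overline U_0,\qquad Y_\ell=U_{\ell-1}^2\overline U_\ell\quad(1\le\ell\le L),\qquad Y_{L+1}=U_{L+1}.$$

The key enters only through the slowly varying factor in $Y_0$, which is masked by $U_0$. The masks telescope:

$$e^{i\Theta}:=Y_{L+1}\prod_{\ell=0}^LY_\ell^{2^{L-\ell}}=e^{2\pi i\langle s,y\rangle}\,U_{L+1}\overline U_L.\tag{5}$$

Thus the $Y_\ell$ jointly reveal a noisy version of the rapidly varying phase $2\pi\langle s,y\rangle$.

**Realization by subgrid heterogeneity.** Let $N_h\ge4H$ be a power of two. Divide $(0,\frac12)$ into $M_1$ equal cells and $(\frac12,1)$ into $M_2$ equal cells, where $M_1\in[J,2J)$ and $M_2\in[4(L+2),8(L+2))$ are powers of two. Every cell is a union of mesh elements.

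On the $j$th left cell, for $j\le J$, set $-\log a=b_jy_j$. Assign a right cell to each pair $(\ell,\zeta)$ with $0\le\ell\le L+1$. On all unused cells, set $a=1$.

To define the coefficient on the assigned right cells, introduce microscopic variables $(\alpha,\alpha',g)$. Under their reference law they are independent, $\alpha$ and $\alpha'$ are uniform angles, and $g\sim\mathcal N(0,\mathbf I_J)$. Write $Z\cdot\alpha=\operatorname{Re}(Ze^{-i\alpha})$, and for $j\le J$ set

$$v_j=\frac{b_jy_j}{4\sqrt H},\qquad\omega_j=\frac{8\pi\sqrt H\,s_j}{2^Lb_j}.$$

Then $|\omega|\le1$ and $\langle\omega,v\rangle=2\pi2^{-L}\langle s,y\rangle$. We use the following exponents and densities relative to the reference law.

| Cell | $-\log a$ | Density of $(\alpha,\alpha',g)$ |
|---|---|---|
| $(0,\zeta)$ | $\delta Z_0\cdot\alpha+\mathbf 1_{\{\lVert g\rVert_\infty\le4\sqrt H\}}\langle g,v\rangle+e^{-H}\xi_\zeta$ | $1+e^{(\lvert\omega\rvert^2-1)/2}\operatorname{Re}\big(\bar\zeta e^{i\langle\omega,g\rangle-i\alpha}\big)$ |
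| $(\ell,\zeta)$, $1\le\ell\le L$ | $\delta Z_{\ell-1}\cdot\alpha+\delta Z_\ell\cdot\alpha'$ | $1+\operatorname{Re}\big(\bar\zeta e^{2i\alpha-i\alpha'}\big)$ |
| $(L+1,\zeta)$ | $\delta Z_{L+1}\cdot\alpha$ | $1+\operatorname{Re}\big(\bar\zeta e^{i\alpha}\big)$ |

Each density is nonnegative and has mean one. On every element of a cell, take $(\alpha,\alpha',g)$ to be a fixed measurable function of the spatial variable that pushes normalized Lebesgue measure to the indicated law. Such a function exists for every Borel probability measure on a Euclidean space.

Each exponent is linear in $(y,\theta)$, and the coefficients of $y_j$ and $\theta_j$ are at most $b_j$ in absolute value. We have therefore defined an instance for every key. All their snapshots lie in one known space of dimension at most $J+2m$.

Let $I_k$ denote the modified Bessel functions, and put

$$\Xi=\big(y,\ (R_\ell)_{\ell\le L+1},\ (Y_\ell)_{\ell\le L},\ (\xi_\zeta)_\zeta\big),\qquad\kappa=R_LR_{L+1},\qquad\rho=\mathbb E\,\frac{I_1(\kappa)}{I_0(\kappa)}.$$

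Here $\rho>0$ is an absolute constant. The first lemma says that the data reveal essentially nothing about the key beyond (5). The second says that (5) can be read from the data stably.

**Lemma 1.** *The law of $\Xi$ does not depend on $s$, and $y$ is independent of its other components. Given $\Xi$, the angle $\Theta$ has density*

$$\exp\big(\kappa\cos(\Theta-2\pi\langle s,y\rangle)\big)/I_0(\kappa)$$

*with respect to the uniform law. There is an explicit map $\Psi$, independent of $s$, such that the laws of $(y,\mathbf u)$ and $(y,\Psi(\Xi,\Theta))$ are within $e^{-2H}$ in total variation.*

**Lemma 2.** *Let $\mathsf L=C_1KHm^4/\delta^3$, for a suitable constant $C_1$. There is an explicit $\mathsf L$-Lipschitz map $Q:\mathbb R^{N_h}\to\mathbb C$, independent of $s$, with $|Q|\le1$ and*

$$\mathbb E\,\big|\mathbb E[Q(\mathbf u)\mid y]-\rho e^{2\pi i\langle s,y\rangle}\big|=o(1).\tag{6}$$

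*The laws of $\mathbf u$ for distinct keys are at $\mathcal W_1$ distance at least $\rho/(2\mathsf L)$.*

*Proofs.* See Appendix A.

We can now state the main results. Define

$$\varepsilon_*(\eta)=\frac{\rho}{16C_1}\,\frac{\eta\,b_m^3}{Hm^4}.$$

**Theorem 1.** *Assume (1). Let $\eta$ be sufficiently small, let $p\ge0$, and let $N_h\ge4H$ be a power of two. For every query learner with budget $T\le e^{H/4}$, there are an instance and admissible query answers such that*

$$\mathbb P\big(\mathrm{AWD}(\Phi)>\varepsilon_*(\eta)\big)\ge\tfrac12 .$$

**Theorem 2.** *Assume (1). Let $\eta$ be sufficiently small, let $p\ge J$, and let $N_h\ge4H$ be a power of two. Suppose that a circuit learner of size $T\le e^H$ achieves $\mathbb E\,\mathrm{AWD}\le\varepsilon_*(\eta)/H^3$ on every instance. Then*

$$\mathsf{LWE}\big(\lfloor H/(3\log H)\rfloor\big)\le(TH)^C.$$

**Corollary 1.** *Let $b_j\propto j^{-r}$ with $r>1$, or $b_j\propto e^{-j^\gamma}$ with $0<\gamma\le1$, normalized as in (1). Let $N_h$ be a power of two. As $T\to\infty$, the worst-case expected AWD obeys the following bounds.*

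| Learner | $b_j\propto j^{-r}$ | $b_j\propto e^{-j^\gamma}$ |
|---|---|---|
| Resampling $T$ snapshots | $\le C(\log T)^{-r+1/2}$ | $\le\exp\big(-c(\log T)^{\frac\gamma{1+\gamma}}\big)$ |
| Any query learner with budget $T$ | $\ge(\log T)^{-r-1-o(1)}$ | $\ge\exp\big(-C(\log T)^{\frac\gamma{1+\gamma}}\big)$ |
| Any circuit learner of size $T$ | $\ge(\log T)^{-\frac{r+4}\lambda-o(1)}$ | $\ge\exp\big(-(\log T)^{\frac\gamma{\lambda(1+\gamma)}+o(1)}\big)$ |

*The second row requires $N_h\ge C\log T$. The third requires $p,N_h\ge(\log T)^{2/\lambda}$, and assumes $\mathsf{LWE}(n)\ge\exp(n^\lambda)$ for all large $n$, with $0<\lambda<1$.*

*Moreover, if $b_j\propto e^{-j^\gamma}$ and $C\log T\le N_h\le(\log T)^{O(1)}$, the optimal worst-case error of query learners is*

$$\exp\big(-\Theta\big((\log T)^{\gamma/(1+\gamma)}\big)\big).$$

*Proofs.* See Appendix A.

For example, with $b_j\propto e^{-j}$, accuracy $\varepsilon$ requires a query budget $\exp(c\log^2(1/\varepsilon))$. The hard instances then involve $O(\log(1/\varepsilon))$ random variables and have zero POD error with $O(\log(1/\varepsilon))$ modes. In the error decomposition of [1], the whole difficulty lies in the latent term.

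**Intrinsic limitations of the lower bounds.** These are worst-case results. The hard coefficients oscillate inside mesh elements and are chosen after the mesh, so we make no claim about spatially smooth, fully resolved coefficients. Theorem 2 requires the $J$ leading parameters to be recorded, while Theorem 1 does not. For algebraic decay, the exponents in the first two rows differ by $3/2$.

## 4 Application to forward uncertainty quantification

One might hope that predicting the conditional mean of a single known quantity of interest is cheaper than learning the whole law. If all parameters are revealed during training, Proposition 1(i) and Monte Carlo sampling do this in polynomial time for any efficiently computable 1-Lipschitz quantity. With hidden parameters, both lower bounds persist.

**Corollary 2.** *Let $p\ge J$. Theorems 1 and 2 remain true for learners that output a predictor $\widehat q(\boldsymbol\mu)$, with AWD replaced by*

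$$\mathbb E_{\boldsymbol\mu}\big|\widehat q(\boldsymbol\mu)-\mathbb E\,Q_0(\mathbf u_{\boldsymbol\mu})\big|.$$

*Here $Q_0=Q/\mathsf L$ is a complex-valued 1-Lipschitz functional known to the learner, with $K=1/\eta$ for Theorem 1 and $K=2H^3/\eta$ for Theorem 2.*

*Proof.* See Appendix A.

## 5 Conclusions

For lognormal diffusion with unresolved heterogeneity, holomorphy, fast POD decay and polynomial sample complexity do not make a probabilistic surrogate cheap to train. For geometric and stretched exponential envelopes, query learners cannot improve on the resampling rate except in the constant in its exponent. A general guarantee of efficient training therefore needs further structure. This conclusion is unconditional for query learners, and holds for all learners under the stated hardness assumption.

We leave open the exact exponent for algebraic decay, the case of faster than geometric decay, and the extension of Theorem 2 to a fixed number of recorded parameters.

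## A Proofs of Sections 3.2 and 4

### Proof of Lemma 1

The variable $\xi'=\overline U_L\xi$ is a standard planar Gaussian independent of $(y,Z_0,\dots,Z_L)$, and

$$R_{L+1}U_{L+1}\overline U_L=R_L+\xi'.$$

Hence, given $y$, $\xi'$ and all the radii, $U_0,\dots,U_L$ are independent and uniform. So are $Y_0,\dots,Y_L$, because each $Y_\ell$ contains the fresh factor $\overline U_\ell$. This proves the first assertion.

Given $R_L$ and $R_{L+1}$, the argument of $R_L+\xi'$ has density proportional to $e^{\kappa\cos(\cdot)}$. The second assertion now follows from (5).

Let $\mathsf E$ denote expectation under the microscopic reference law. We have

$$\mathsf E\,e^{\delta Z_\ell\cdot\alpha+ik\alpha}=I_{|k|}(\delta R_\ell)U_\ell^k,\qquad \mathsf E\,e^{\langle g,v\rangle+i\langle g,\omega\rangle}=e^{(|v|^2-|\omega|^2)/2+i\langle\omega,v\rangle}.$$

Omit the indicator in the first row of the table for the moment. The slope on cell $(\ell,\zeta)$ is then

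$$A_\ell+B_\ell\operatorname{Re}(\bar\zeta Y_\ell),\tag{7}$$

multiplied by $\exp(e^{-H}\xi_\zeta)$ when $\ell=0$. The coefficients are

$$\begin{aligned}
A_0&=e^{|v|^2/2}I_0(\delta R_0),&B_0&=e^{(|v|^2-1)/2}I_1(\delta R_0),\\
A_\ell&=I_0(\delta R_{\ell-1})I_0(\delta R_\ell),&B_\ell&=I_2(\delta R_{\ell-1})I_1(\delta R_\ell)\qquad(1\le\ell\le L),\\
A_{L+1}&=I_0(\delta R_{L+1}),&B_{L+1}&=I_1(\delta R_{L+1}).
\end{aligned}$$

The slopes on the other cells are $e^{b_jy_j}$ or $1$. By (5), $Y_{L+1}$ is determined by $(\Xi,\Theta)$. These formulas therefore define a map $\Psi$ independent of $s$.

Now restore the indicator. The event $\|g\|_\infty>4\sqrt H$ has reference probability at most $2Je^{-8H}$, and the microscopic density is at most $2$. By Cauchy–Schwarz, (7) changes for $\ell=0$ by at most

$$2I_0(\delta R_0)\big(1+e^{|v|^2}\big)\sqrt{2J}\,e^{-4H}.$$

Since (7) is at least $(1-e^{-1/2})A_0$, the relative change is at most $Ce^{|v|^2/2}\sqrt J e^{-4H}$.

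For $A,A'>0$, the laws of $A\exp(e^{-H}\xi_\zeta)$ and $A'\exp(e^{-H}\xi_\zeta)$ are within $2e^H|A'/A-1|$ in total variation. Apply this to the four cells $(0,\zeta)$, conditionally on all variables except the $\xi_\zeta$. As $\mathbb Ee^{|v|^2/2}\le C$, the total variation distance is at most $C\sqrt Je^{-3H}\le e^{-2H}$. ∎

### Proof of Lemma 2

Let $d_{\ell,\zeta}(\mathbf v)$ be the mean slope of $\mathbf v$ on cell $(\ell,\zeta)$. It is $C\sqrt L$-Lipschitz. Define

$$S_\ell=\sum_\zeta\zeta\,d_{\ell,\zeta},\qquad\widehat Y_\ell=\frac{S_\ell}{\max\{|S_\ell|,\ \delta^3/(8L^3)\}},\qquad Q=\widehat Y_{L+1}\prod_{\ell=0}^L\widehat Y_\ell^{\,2^{L-\ell}}.$$

Projection onto the unit disc is nonexpansive, and the product has $2^{L+1}$ factors of modulus at most one. Therefore

$$\operatorname{Lip}(Q)\le C2^LL^4/\delta^3\le CKHm^4/\delta^3.$$

By (1) and (3), this bound is $e^{O(\sqrt H)}$.

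For the slopes (7), we have $S_\ell=2B_\ell Y_\ell$. With probability $1-O(1/L)$, all radii exceed $1/L$. On this event, the bounds $I_1(t)\ge t/2$ and $I_2(t)\ge t^2/8$ give $2B_\ell\ge\delta^3/(8L^3)$, and hence $Q=e^{i\Theta}$. The factors $\exp(e^{-H}\xi_\zeta)$ move the snapshot by at most $Ce^{-H}$ in expectation. Thus

$$\mathbb E|Q(\Psi(\Xi,\Theta))-e^{i\Theta}|=o(1).$$

Lemma 1 gives $\mathbb E[e^{i\Theta}\mid y]=\rho e^{2\pi i\langle s,y\rangle}$ and allows us to replace $\Psi$ by $\mathbf u$. This proves (6).

For the separation, let $d_j(\mathbf v)$ be the mean slope on the $j$th left cell, and put

$$\widehat y_j=b_j^{-1}\log\max\{d_j,1/L\}.$$

By Chebyshev's inequality, $\widehat y_j(\mathbf u)=y_j$ for all $j\le J$, except with probability at most $\sum_jb_j^2/\log^2L=o(1)$. Also,

$$|\langle s,\widehat y(\mathbf v)-\widehat y(\mathbf v')\rangle|\le KL\sum_{j\le J}|d_j(\mathbf v-\mathbf v')|\le4JKL\,\|\mathbf v-\mathbf v'\|.$$

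For large enough $C_1$, both $Q$ and $f_s=\operatorname{Re}(Qe^{-2\pi i\langle s,\widehat y\rangle})$ are therefore $\mathsf L$-Lipschitz. Under key $s'$, (6) gives

$$\mathbb Ef_s(\mathbf u)=\rho e^{-2\pi^2|s-s'|^2}+o(1).$$

The values for $s'=s$ and $s'\ne s$ differ by at least $\rho/2$. Kantorovich–Rubinstein duality finishes the proof. ∎

### Proof of Theorem 1

Take $K=1/\eta$, so that there are exactly $e^H$ keys. Let $\mathbb E_0$ denote expectation when $\Xi$ has its usual law and $\Theta$ is independent and uniform. By Lemma 1, the law of $(\Xi,\Theta)$ under key $s$ has density $1+G_s$ relative to this law, where

$$G_s=\sum_{k\ne0}\frac{I_{|k|}(\kappa)}{I_0(\kappa)}\,e^{ik(\Theta-2\pi\langle s,y\rangle)}.$$

By Parseval's identity, the sum of the squared coefficients is at most the supremum of the conditional density. That supremum is $e^\kappa/I_0(\kappa)\le C\sqrt{1+\kappa}$, which has bounded expectation. Since $\kappa$ and $y$ are independent,

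$$0\le\mathbb E_0G_sG_{s'}=\sum_{k\ne0}\mathbb E\Big[\frac{I_{|k|}(\kappa)^2}{I_0(\kappa)^2}\Big]e^{-2\pi^2k^2|s-s'|^2}\le Ce^{-2\pi^2|s-s'|^2}.$$

Every row of this Gram matrix has sum at most $C(\sum_{k\in\mathbb Z}e^{-2\pi^2k^2})^J\le Ce^{H/100}$. The same bound holds for its operator norm. Regard a query $f$ as a function of $(\Xi,\Theta)$ through $\Psi$. Then

$$\sum_s(\mathbb E_0fG_s)^2\le Ce^{H/100}.$$

The true mean of $f$ under key $s$ is within $2e^{-2H}\le1/(2T)$ of $\mathbb E_0f+\mathbb E_0fG_s$. So the answer $\mathbb E_0f$ is admissible for all but $CT^2e^{H/100}$ keys.

Answer $\mathbb E_0f$ whenever it is admissible, and give the exact mean otherwise. Fix the learner's randomness, and consider the run in which every answer is $\mathbb E_0f$. This is the actual run for all but $CT^3e^{H/100}$ keys.

By convexity of $\mathcal W_1$, the AWD bounds the distance between the unconditional laws of $\mathbf u$ and $\Phi$. By Lemma 2, distinct keys give laws at distance at least $8\varepsilon_*$. Hence the output of this run has AWD at most $\varepsilon_*$ for at most one key.

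For a uniformly random key, the success probability is therefore at most

$$\big(CT^3e^{H/100}+1\big)e^{-H}\le\tfrac12.$$

Some fixed key satisfies the same bound. ∎

### Proof of Theorem 2

Take $K=2H^3/\eta$, $n=\lfloor H/(3\log H)\rfloor$ and $q=n^3$. We convert samples $(\mathbf w,t)$ of (4) into snapshots.

**Step 1: packing $n$ secret signs into $J$ frequencies.** Since $H^3\ge3q$,

$$\sum_{j\le J}\big\lfloor\log_q(H^3b_j/\eta)\big\rfloor\ge\sum_{j\le J}\frac{\log(3b_j/\eta)}{\log q}\ge n.$$

Choose integers $n_j\ge0$ with $\sum_jn_j=n$ and $q^{n_j}\le H^3b_j/\eta$. Index the coordinates of $\mathbf w$ and $\boldsymbol\sigma$ by $(j,k)$ with $1\le k\le n_j$. Then

$$s_j=\sum_{k=1}^{n_j}\sigma_{j,k}q^k$$

defines a key, because $|s_j|\le2q^{n_j}\le Kb_j$.

Let $h$ be the density of $\mathcal N(0,n^{-4})$ modulo one, and let $h_0$ be the standard Gaussian density. For each $j$ with $n_j>0$, generate $y_j$ as follows.

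1. Draw $x_{n_j}\in[0,1)$ with density $h(w_{j,n_j}-\cdot)$.
2. For $k=n_j-1,\dots,1$, choose $x_k$ among the $q$ solutions of $qx_k\equiv x_{k+1}\pmod 1$ in $[0,1)$, with weights $h(w_{j,k}-x_k)/q$.
3. Choose $y_j$ among the real solutions of $qy_j\equiv x_1\pmod 1$, with weights $h_0(y_j)/q$.

Draw all remaining coordinates of $y$ as independent standard Gaussians.

By Poisson summation, the weights in every discrete choice sum to $1+O(e^{-2\pi^2n^2})$. The Jacobian $q^{n_j}$ of $y_j\mapsto x_{n_j}$ cancels the $n_j$ factors $1/q$. The joint density of $(y,\mathbf w)$ is therefore

$$\big(1+O(ne^{-2\pi^2n^2})\big)\prod_jh_0(y_j)\prod_{j,k}h(w_{j,k}-q^ky_j).$$

Up to total variation $e^{-2H}$, this means that $y$ is standard Gaussian and $w_{j,k}\equiv q^ky_j+e_{j,k}$, with independent errors $e_{j,k}\sim\mathcal N(0,n^{-4})$. Under this law,

$$2\pi t\equiv2\pi\langle s,y\rangle+\beta G\pmod{2\pi},\qquad\beta^2=4\pi^2(n^{-3}+n^{-4}),\tag{8}$$

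where $G$ is a standard Gaussian independent of $y$.

**Step 2: adjusting the noise.** Draw the other components of $\Xi$ from their known law. We must turn the noise $\beta G$ into an angle with density proportional to $e^{\kappa\cos\phi}$.

Draw an auxiliary angle $\phi$ with that density, and then a Poisson variable $k$ with mean $\kappa(2+\cos\phi)$. Given $(\kappa,k)$, the density of $\phi$ is proportional to $F_k(\phi)=(2+\cos\phi)^k$. Since $\kappa$ has a finite exponential moment, $k\le CH$ except with probability $e^{-2H}$. In that case $k\beta\le1/4$.

For an independent standard Gaussian $G'$, define

$$\widetilde F_k(\phi)=\mathbb E\,F_k(\phi+i\beta G').$$

This is a real trigonometric polynomial. Its $l$th Fourier coefficient is that of $F_k$ multiplied by $e^{\beta^2l^2/2}$, so its convolution with $\mathcal N(0,\beta^2)$ equals $F_k$. From $|\cos(\phi+i\tau)-\cos\phi|\le e^{|\tau|}-1$ and $2+\cos\phi\ge1$, we obtain

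$$|\widetilde F_k/F_k-1|\le\mathbb Ee^{k\beta|G'|}-1<1.$$

Hence $\widetilde F_k$ is positive.

Draw $\phi'$ with density proportional to $\widetilde F_k$, or set $\phi'=0$ if $k\beta>1/4$. Put $\Theta=2\pi t+\phi'$. By (8) and Lemma 1, the pair $(\boldsymbol\mu,\Psi(\Xi,\Theta))$ is within $Ce^{-2H}$ in total variation of a training pair from the instance with key $s$.

**Step 3: the distinguisher.** Generate the at most $T$ training pairs in this way and run the learner. The total simulation error is at most $CTe^{-2H}=o(1)$. Apply Step 1 to one fresh sample, obtaining $(\boldsymbol\mu,t)$, and compute

$$X=\operatorname{Re}\big(Q(\Phi(\boldsymbol\mu,\mathbf z))\,e^{-2\pi it}\big)\in[-1,1].$$

If the samples are uniform, then $t$ is uniform and independent of $(\Phi,\boldsymbol\mu,\mathbf z)$, so $\mathbb EX=0$.

Suppose instead that they follow (4). Because $p\ge J$, the phase $\langle s,y\rangle$ is a function of $\boldsymbol\mu$. Equations (6) and (8), together with duality at each $\boldsymbol\mu$, give for every $\boldsymbol\sigma$

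$$\mathbb EX\ge e^{-\beta^2/2}\big(\rho-\mathsf L\,\mathbb E\,\mathrm{AWD}(\Phi)\big)-o(1)\ge\rho/2.$$

Here we used $\mathsf L\varepsilon_*/H^3=\rho/8$. A constant number of independent repetitions of the whole procedure gives advantage at least $3/4$.

**Step 4: finite precision.** The procedure evaluates elementary and Bessel functions and samples from explicit one-dimensional laws. Its Gaussian variables may be truncated at $CH$, at a cost of $o(1)$ in total probability. Hard-wire the required $b_j$ and work with $(TH)^C$ digits. The computed training data and surrogate input can then be coupled to the exact ones within $2^{-(TH)^2}$, except with probability $o(1)$.

Stochastic rounding to at most $T$ digits is $2^T$-Lipschitz in total variation in each coordinate, and $Q$ is $e^{O(\sqrt H)}$-Lipschitz. The advantage therefore changes by $o(1)$. The resulting circuit has size $(TH)^C$. ∎

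### Proof of Corollary 1

For $b_j\propto j^{-r}$, direct summation gives

$$H\asymp J\asymp\eta^{-1/r},\qquad D\asymp H^{1/2-r},\qquad\varepsilon_*\asymp H^{-r-1}(\log H)^{-3r-4}.$$

For $b_j\propto e^{-j^\gamma}$, it gives

$$H\asymp\log^{1+1/\gamma}(1/\eta),\qquad\log(1/D)\asymp\log(1/\varepsilon_*)\asymp\log(1/\eta).$$

The first row follows from Proposition 2(i) by choosing $\eta$ with $H\asymp\log T$ and $e^{CH}\le T$. The second follows from Theorem 1 with $H\asymp\log T$ and $H\ge4\log T$.

For the third row, choose $H\asymp(\log T)^{1/\lambda}(\log\log T)^2$. The conclusion of Theorem 2 would then contradict the hardness assumption, so the error exceeds $\varepsilon_*/H^3$ on some instance.

The last assertion combines the second row with Proposition 2(ii), taking $H$ comparable to a sufficiently small multiple of $\log T$. ∎

### Proof of Corollary 2

For distinct keys,

$$\mathbb E|e^{2\pi i\langle s,y\rangle}-e^{2\pi i\langle s',y\rangle}|\ge1-e^{-2\pi^2}.$$

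By (6), the corresponding conditional means of $Q_0$ are at $L^1$ distance at least $\rho/(2\mathsf L)$. This separation is the only property of the error measure used in the proof of Theorem 1.

In the proof of Theorem 2, replace $Q(\Phi(\boldsymbol\mu,\mathbf z))$ by the projection of $\mathsf L\widehat q(\boldsymbol\mu)$ onto the unit disc. The lower bound on $\mathbb EX$ is unchanged. ∎

## B Proofs of Section 3.1

List all $y_j$ and $\theta_j$ in one sequence $\mathbf x$, and let $\mathbf b$ be the corresponding sequence of amplitude bounds. Then $\sum_j\mathbf b_j\le1$ and $\mathbf b_j\le1/2$. The variable $\sum_j\mathbf b_j|x_j|$ has bounded exponential moments of every order, so $\|\mathbf u\|$ has bounded moments of every order.

### Proof of Proposition 1

Let $h_\nu$ be the orthonormal Hermite polynomials. Their generating function shows that the $\nu$th coefficient of $\mathbf u$ has norm at most $C\mathbf b^\nu$. Moreover,

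$$\sum_\nu\mathbf b^\nu=\prod_j(1-\mathbf b_j)^{-1}\le e^2.$$

The known, downward closed set $\mathcal I=\{\nu:\mathbf b^\nu\ge\varepsilon^2\}$ thus has at most $C\varepsilon^{-2}$ elements. Truncation to $\mathcal I$ has $L^2$ error at most $C\varepsilon$. Let $\Pi$ be the projection onto the ball of radius $1/\varepsilon$. The fourth moment bound gives $\|\mathbf u-\Pi\mathbf u\|_{L^2}\le C\varepsilon$.

(i) For $\nu\in\mathcal I$, estimate the coefficient by the empirical mean of $h_\nu(\mathbf x)\Pi\mathbf u$. With $N$ snapshots, the total variance is at most $|\mathcal I|\varepsilon^{-2}/N\le C\varepsilon^2$. Evaluate the resulting polynomial at $\boldsymbol\mu$ and at freshly drawn values of the other variables. Its $L^2$ error bounds its AWD.

(ii) Take an $\varepsilon$-net in the $L^2$ ball of radius $C$ among $\mathbb R^{N_h}$-valued polynomials indexed by $\mathcal I$, and compose its elements with $\Pi$. The resulting family $\mathcal G$ satisfies

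$$\log|\mathcal G|\le CN_h\varepsilon^{-2}\log(1/\varepsilon),$$

and contains some $g_0$ within $C\varepsilon$ of $\Pi\mathbf u$ in $L^2$.

For each ordered pair $g,g'\in\mathcal G$, duality provides a measurable $f(\boldsymbol\mu,\cdot)$, 1-Lipschitz and zero at the origin, such that

$$\mathbb Ef(\boldsymbol\mu,g)-\mathbb Ef(\boldsymbol\mu,g')\ge\mathrm{AWD}(g,g')-\varepsilon.$$

Let $\Delta$ be the largest deviation, over these $f$, of the empirical mean of $f(\boldsymbol\mu,\Pi\mathbf u)$ from its expectation. Hoeffding's inequality gives

$$\mathbb E\Delta\le C\varepsilon^{-1}\sqrt{\log|\mathcal G|/N}\le C\varepsilon.$$

Choose $\widehat g\in\mathcal G$ to minimize the largest discrepancy between $\mathbb Ef(\boldsymbol\mu,\widehat g)$ and these empirical means. Comparison with $g_0$ yields $\mathrm{AWD}(\widehat g,g_0)\le C\varepsilon+2\Delta$. ∎

### Proof of Proposition 2

For the $2J$ variables with $\mathbf b_j\ge\eta$, let $k_j$ be the integer nearest to $\mathbf b_jx_j/\eta$, and put $\bar x_j=\eta k_j/\mathbf b_j$. Put $\bar x_j=0$ for the others. Let $\bar{\mathbf u}=\bar{\mathbf u}_k$ be the snapshot at $\bar{\mathbf x}$, and let $\pi_k$ be the probability of $k$.

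The variables $\mathbf b_j(x_j-\bar x_j)$ are independent and symmetric, with $L^4$ norms at most $C\min(\mathbf b_j,\eta)$. At each spatial point, the two exponents therefore differ by at most $CD$ in $L^4$. Since $|\bar x_j|\le2|x_j|$ and $|e^X-e^{X'}|\le(e^X+e^{X'})|X-X'|$, Hölder's inequality gives

$$\mathbb E\|\mathbf u-\bar{\mathbf u}\|\le CD.\tag{9}$$

Put $w_j=\eta/\mathbf b_j\le1$. The probability of the value $k_j$ is at most $Cw_je^{-(w_jk_j)^2/8}$, and $\|\bar{\mathbf u}_k\|\le\exp(\sum_jw_j|k_j|)$. Summing one coordinate at a time,

$$\sum_k(1+\|\bar{\mathbf u}_k\|)\sqrt{\pi_k}\le2\prod_{\mathbf b_j\ge\eta}Cw_j^{-1/2}\le e^{C_2H}.\tag{10}$$

The conditional law of $\bar{\mathbf u}$ given $\boldsymbol\mu$ depends only on the label $A$ of $\boldsymbol\mu$.

(i) Let $\pi_A$ be the probability of label $A$, and let $N_A$ be the number of the $N$ training pairs that carry it. Let $\widehat\pi_{k|A}$ be the empirical conditional frequencies, set to zero if $N_A=0$. Then

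$$\mathbb E|\widehat\pi_{k|A}-\pi_{k|A}|\le\sqrt{\pi_{k|A}}\;\mathbb E\max(N_A,1)^{-1/2}\le\sqrt{\frac{2\pi_{k|A}}{N\pi_A}}.$$

Replace both the target and the stored snapshots by their quantized versions. By (9) and duality,

$$\mathbb E\,\mathrm{AWD}\le CD+\sqrt{2/N}\sum_k\|\bar{\mathbf u}_k\|\sqrt{\pi_k}.$$

The claim follows from (10) and (3).

(ii) Put $t=(N_hD)^{1/3}$. If $t>1$, return zero. Otherwise, define $[\mathbf v]$ by projecting $\mathbf v$ onto the ball of radius $1/t$ and rounding each slope to a grid of spacing $t$ with a uniformly random offset. Then $\|[\mathbf v]\|\le2/t$ and $\mathbb E\|\mathbf u-[\mathbf u]\|\le Ct$. By (9),

$$\mathbb P([\mathbf u]\ne[\bar{\mathbf u}])\le CN_hD/t=Ct^2.$$

Let $P$ be the law of $(A,[\mathbf u])$ given the offset, and set $\pi_*=t^4e^{-2C_2H}$. On average over the offset, the atoms of $P$ lighter than $\pi_*$ have total mass at most

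$$Ct^2+\sum_k\min(\pi_k,\pi_*)\le Ct^2+\sqrt{\pi_*}\sum_k\sqrt{\pi_k}\le Ct^2.$$

Since $t\ge e^{-H}$, labels with an entry larger than $e^H$ in absolute value have total probability below $\pi_*$. Discard them. The remaining atoms can be encoded by binary strings of a common length $(N_hH)^C$.

Grow these strings one bit at a time. Query the probability of each prefix with tolerance $t^2\pi_*/4$, and keep it if the answer is at least $\pi_*/2$. At most $4/\pi_*$ prefixes survive at each length, and every atom of mass at least $\pi_*$ survives to the end. This uses a budget $(N_he^H)^C$ and produces $\widehat P\ge0$ with $\mathbb E\|\widehat P-P\|_1\le Ct^2$.

Given $\boldsymbol\mu$, sample from $\widehat P$ conditioned on its label, or return zero if that label has no mass. The conditional laws of $\widehat P$ and $P$ differ in $\ell^1$ by at most $2\|\widehat P-P\|_1$ on average over labels. They are supported in the ball of radius $2/t$, so this contributes at most $Ct$ to the expected AWD.

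Finally, comparison with $\bar{\mathbf u}$ shows that the law of $[\mathbf u]$ given $A$ is within $Ct+CD\le Ct$, on average, of the law of $\mathbf u$ given $\boldsymbol\mu$. ∎
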